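# Policy-Based Reinforcement Learning Is Exponentially Harder for Average Reward than for Discounted Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration (PI) rests on one hypothesis: the function class can represent the value of every policy that is greedy for one of its members. For discounted reward, this hypothesis and a simulator suffice for learning with polynomially many samples. For average reward, the known bound degrades with the smallest stationary probability, and one would hope to replace that quantity by a mixing time. We prove that no algorithm can do so. There are irreducible MDPs with constant mixing time, $d$ features and zero approximation error, on which exact PI finishes in five iterations but every algorithm needs $2^{\Omega(d)}$ samples. The same construction shows that the square of the horizon in the classical discounted bound is unavoidable for all sample-efficient algorithms. For convex function classes the separation disappears: an averaged form of PI has polynomial sample complexity.

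## 1 Introduction

Many reinforcement learning (RL) algorithms alternate between fitting the value of a policy and acting greedily on the fit. Suppose each fit has error at most $\delta$, the discount factor is $\alpha$, and $H=1/(1-\alpha)$. The classical guarantee [BT96] is

$$\limsup_k \|V^\alpha_*-V^\alpha_{\mu_k}\|_\infty\le 2H^2\delta. \tag{1}$$

The loss per unit time is therefore bounded by $2H\delta$, which says nothing as $\alpha\to1$. Murthy, Moharrami and Srikant [MMS23] proved an average-reward counterpart for irreducible MDPs:

$$\limsup_k\,(J^*-J_{\mu_k})\le 2\delta/\gamma. \tag{2}$$

Here $\gamma$ is a lower bound on all stationary probabilities. Since $1/\gamma$ is at least the number of states, (2) is weak in the problems that need function approximation. They ask whether the mixing-time guarantees known for mirror descent extend to general evaluation and improvement steps.

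There is reason to expect so. In tabular MDPs, average-reward learning reduces to discounted learning with a horizon proportional to the mixing time [JS21, ZC24]. Even if PI itself behaves badly, some other algorithm might succeed under the same hypothesis. We show that in general none does.

### 1.1 Contributions

Call a function class *closed* if it contains the $Q$-function of each of its greedy policies. For a closed class inside a $d$-dimensional linear space, the number of simulator samples needed for a fixed accuracy is as follows.

| Criterion | Class | Samples |
|---|---|---|
| Discounted, horizon $H$ | arbitrary | $\mathrm{poly}(d,H)$, known |
| Average, constant mixing time | arbitrary | $2^{\Omega(d)}$, Theorem 3.1 |
| Average, mixing time $\tau$ | convex | $\mathrm{poly}(d,\tau)$, Corollary 4.2 |

- The lower bound is information-theoretic. Its instances satisfy Assumption 3.1 of [MMS23], and their Bellman operators are two-stage span contractions.
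- If closure holds up to error $\delta$, every algorithm using $2^{o(d)}$ samples can lose $\Omega(H^2\delta)$ in discounted reward (Theorem 3.2). The bound (1) was known to be tight for PI itself.
- For convex classes we obtain a bound of the type (2), with $\gamma$ replaced by the mixing time, while evaluating only greedy policies (Theorem 4.1).

### 1.2 Related Work

Weighted-norm versions of the closure error appear in the analyses of fitted and least-squares PI [ASM08, LGM12]. The discounted upper bound in the table follows the argument of [LSW20]. Several algorithms improve $H^2$ to $H$ [KL02, SL12, WGKS22], and Politex [AY+19] has average-reward guarantees in terms of mixing times. These guarantees require accurate values for policies that are not greedy for any member of the class. Our lower bounds show that some such additional assumption is necessary.

The closest lower bound is that of Weisz, Amortila and Szepesvári [WAS21], who assume only that the optimal $Q$-function is linear. Their bound also applies to discounted MDPs, so it does not separate the two criteria. We borrow their hidden action with nearly orthogonal features, and the leaking complete graph of [WWK21]. That PI can cycle when ties are broken carelessly is folklore. Our new step is to couple such a cycle to the hidden action so that the class is exactly closed.

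Exponential iteration bounds for exact PI [Fea10, ZY26] concern a different difficulty, since exact PI is fast on our instances. We know of no earlier exponential separation between the two criteria in the simulator model.

## 2 Model and Preliminaries

### 2.1 Average Reward Formulation

We consider finite MDPs with state-dependent action sets, transition kernel $P$, and random rewards in $[0,1]$ with means $r(s,a)$. Policies are stationary and may be randomized. Write $\mathrm{sp}(g)=\max g-\min g$.

**Assumption 2.1 (mixing time $\tau$).** For every policy $\mu$ and every vector $g$, $\mathrm{sp}(P_\mu^\tau g)\le\frac12\mathrm{sp}(g)$.

Each policy then has a unique stationary distribution $\pi_\mu$ and average reward $J_\mu$. Its relative value functions are determined up to a constant by

$$J_\mu+h_\mu=r_\mu+P_\mu h_\mu,\qquad Q_\mu=r-J_\mu+Ph_\mu .$$

Let $J^*=\max_\mu J_\mu$. The discounted value functions are $V^\alpha_\mu$ and $Q^\alpha_\mu$, and the optimal discounted value is $V^\alpha_*$.

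**Lemma 2.2.** Under Assumption 2.1, for every $\alpha\in(0,1]$ and every $g$,

$$\mathrm{sp}(g)\le2\tau\,\mathrm{sp}\big((I-\alpha P_\mu)g\big).$$

Hence $\mathrm{sp}(h_\mu)\le2\tau$ and $\mathrm{sp}(Q_\mu)\le3\tau$. For $\alpha<1$,

$$\|V^\alpha_\mu-HJ_\mu\|_\infty\le2\tau,\qquad \mathrm{sp}(Q^\alpha_\mu-Q_\mu)\le6\tau^2/H. \tag{3}$$

The learner knows features $\phi(s,a)\in\mathbb R^d$ whose span contains the constants, a subset $\mathcal F$ of that span, and $\tau$ or $\alpha$. A *query* submits a pair $(s,a)$ and returns a fresh reward and next state. The learner outputs a policy. We count queries only.

For $f\in\mathcal F$, let $\mu_f$ be the greedy policy, with ties broken by a fixed rule.

**Definition 2.3.** The class $\mathcal F$ is *$\delta$-closed* if for every $f\in\mathcal F$ there is $f'\in\mathcal F$ with $\mathrm{sp}(f'-Q_{\mu_f})\le\delta$. It is *closed* if $\delta=0$. For discounted reward, $Q^\alpha_{\mu_f}$ replaces $Q_{\mu_f}$.

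Closure makes the evaluation step of PI cheap under either criterion.

**Lemma 2.4.** Let $\mathcal F$ be $\delta$-closed, let $f\in\mathcal F$, and suppose Assumption 2.1 holds. With $\mathrm{poly}(d,\tau,1/\xi,\log(1/p))$ queries one can find $\hat Q\in\mathcal F$ such that, with probability at least $1-p$,

$$\mathrm{sp}(\hat Q-Q_{\mu_f})\le3d(\delta+\xi).$$

The same holds for discounted reward, with $H$ in place of $\tau$ and without Assumption 2.1.

### 2.2 Relationship to the Discounted Reward MDP

If every evaluation error has span at most $\delta'$, the proof of (1) in [BT96, Section 6.2] gives $\|V^\alpha_*-V^\alpha_{\mu_k}\|_\infty\le\alpha^kH+H^2\delta'$. Combining this with Lemma 2.4 gives the following known result.

**Theorem 2.5.** If $\mathcal F$ is $\delta$-closed for discounted reward, approximate PI uses $\mathrm{poly}(d,H,1/\varepsilon,\log(1/p))$ queries and, with probability at least $1-p$, returns $\mu$ with

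$$\|V^\alpha_*-V^\alpha_\mu\|_\infty\le3dH^2\delta+\varepsilon .$$

One might try to solve an average-reward problem by applying this theorem with a large $H$. By (3), a class that is closed for average reward is $O(\tau^2/H)$-closed for discounted reward. The resulting bound on the loss per unit time is $O(d\tau^2)$, whatever the value of $H$. The improved approximation is exactly cancelled by the increased amplification.

## 3 Lower Bounds for All Algorithms

### 3.1 Average Reward MDPs

The following is our main result.

**Theorem 3.1.** There are absolute constants $c>0$, $\tau$ and $d_0$ with the following property. For every $d\ge d_0$ there are features of dimension at most $d$, a class $\mathcal F$ in their span with $|\mathcal F|\le2^d$, and a family of MDPs such that:

1. In every MDP of the family, all transition probabilities are positive and Assumption 2.1 holds.
2. In every MDP of the family, $\mathcal F$ is closed. Each $f\in\mathcal F$ has a unique greedy policy, and exact PI started from it reaches the optimal policy within five iterations.
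3. For every algorithm making at most $2^{cd}$ queries, there is an MDP in the family on which its output satisfies $J^*-J_{\hat\mu}\ge1/40$ with probability at least $1/2$.

The feature vectors and the parameter vectors of $\mathcal F$ have norms bounded by an absolute constant.

**Interpretation of the bound.** Every greedy policy can be evaluated to any inverse-polynomial accuracy with polynomially many samples. The optimal $Q$-function lies in $\mathcal F$, and five exact evaluations would find it. Even so, polynomially many samples are useless. In these instances the lower bound is $\Omega(\gamma^{-1/2})$. Thus a polynomial dependence on $1/\gamma$ cannot be traded for a dependence on mixing time, even by changing the algorithm.

**Idea of the construction.** Three states form a clock on which PI is almost indifferent between making progress and moving to another equally poor policy. Any two recurrent classes of the clock intersect, so all policies mix quickly.

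A large reward is available to a policy that plays a secret key $w$. The values of greedy policies with the wrong key depend on $w$ only through an exponentially small term. Exact PI uses that term to break ties and finds $w$ at once. A learner cannot measure it. The clock is what makes the class closed: improving a policy with the wrong key always produces another policy from the same short list of types.

### 3.2 Discounted Reward MDPs

**Theorem 3.2.** There are absolute constants $c>0$, $\tau$, $d_0$ and $H_0$ with the following property. Let $d\ge d_0$, $H\ge H_0$ and $0<\delta\le1/H$. There are a class $\mathcal F$ of dimension at most $d$ and a family of MDPs, with positive transition probabilities and mixing time $\tau$, in each of which $\mathcal F$ is $\delta$-closed for discounted reward. Every algorithm making at most $2^{cd}$ queries satisfies, on some MDP of the family and with probability at least $1/2$,

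$$V^\alpha_*(s)-V^\alpha_{\hat\mu}(s)\ge cH^2\delta\quad\text{for all }s .$$

The parameters $d$ and $H$ are independent. Taking $d$ of order $\log^2H$ shows that no algorithm with polynomial sample complexity can guarantee a loss of $\mathrm{poly}(d)\,H^{2-\kappa}\delta$ for any $\kappa>0$. In contrast, a loss of $\tilde O(\sqrt d\,H\delta)$ is achievable when the values of *all* policies are within $\delta$ of linear [WGKS22].

## 4 Application to Convex Function Classes

### 4.1 Performance Bounds for Averaged Policy Iteration

If $\mathcal F$ is convex, the learner can also evaluate the greedy policy of an average of earlier estimates. This turns out to be enough.

**Algorithm 1 (averaged approximate PI).** Fix $m\ge2$ and $0<\delta\le1$. Start from $f_0$ with $\mathrm{sp}(f_0)\le4\tau$, and repeat the following epoch.

1. For $k=0,\dots,m-1$, let $\mu_k=\mu_{f_k}$, find $\hat Q_k$ with $\mathrm{sp}(\hat Q_k-Q_{\mu_k})\le\delta$, and set
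$$f_{k+1}=\frac{(k+1)f_k+\hat Q_k}{k+2}.$$
2. Output $\mu_m=\mu_{f_m}$, and replace $f_0$ by $f_m$.

**Theorem 4.1.** Under Assumption 2.1, the output $\mu$ of every epoch from epoch $\lceil1/(m\delta)\rceil$ onward satisfies

$$J^*-J_\mu\le\underbrace{\frac{20\tau}{m}}_{\text{averaging error}}+\underbrace{38\,\tau m^2\lceil\log_2m\rceil\,\delta}_{\text{evaluation error}} .$$

Taking $m$ of order $\delta^{-1/3}$ gives a loss of $O(\tau\delta^{1/3}\log(2/\delta))$. This bound involves neither $\gamma$ nor the number of states.

**Corollary 4.2.** Suppose Assumption 2.1 holds and $\mathcal F$ is convex and closed. Then a policy with $J^*-J_\mu\le\varepsilon$ can be found with probability at least $1-p$ using $\mathrm{poly}(d,\tau,1/\varepsilon,\log(1/p))$ queries.

### 4.2 Comparison with Mirror Descent

Averaging value estimates is an old idea [Tsi02]. So is bounding the loss by the regret of a separate learner at each state [EKM09, AY+19]. In those regret bounds the local learner is a softmax rule, whose policies need not be representable under Definition 2.3.

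Our local learner is follow-the-leader [KV05], which can have linear regret on general sequences. We show that its regret is small in any epoch during which the average reward fails to increase.

## 5 Conclusions

Under the hypothesis on which approximate PI is built, mixing time cannot play the role of the discounted horizon. Convexity of the function class, which the discounted theory does not need, restores polynomial sample complexity.

Two questions remain open. Our hard instances have exponentially many actions, as do those of [WAS21], and we do not know whether two actions and a polynomial mixing time suffice for the separation. We also do not know the best dependence on $\delta$ for convex classes.

## 6 Appendix

### 6.1 Proofs from Section 2

**Proof of Lemma 2.2.** Take spans in the identity

$$g=\sum_{n<\tau}(\alpha P_\mu)^n(I-\alpha P_\mu)g+(\alpha P_\mu)^\tau g .$$

This gives the first claim, and the bounds on $h_\mu$ and $Q_\mu$ follow. Next,

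$$(I-\alpha P_\mu)(V^\alpha_\mu-h_\mu)=J_\mu-(1-\alpha)P_\mu h_\mu .$$

Thus $V^\alpha_\mu-HJ_\mu$ equals $h_\mu$ minus a stochastic matrix applied to $h_\mu$. This proves the first part of (3). The first claim also gives $\mathrm{sp}(V^\alpha_\mu-h_\mu)\le4\tau^2/H$. The second part of (3) now follows from

$$Q^\alpha_\mu-Q_\mu=J_\mu+\alpha P(V^\alpha_\mu-h_\mu)-(1-\alpha)Ph_\mu .\qquad\square$$

**Proof of Lemma 2.4.** We may assume the features have rank $d$. Choose state-action pairs $e_1,\dots,e_d$ that maximize $|\det[\phi(e_1),\dots,\phi(e_d)]|$. By Cramer's rule, every $g$ in the span satisfies $\|g\|_\infty\le d\max_i|g(e_i)|$. Since the span contains the constants, $\mathrm{sp}(g)\le d\,\mathrm{sp}_e(g)$, where $\mathrm{sp}_e$ is the span over these $d$ pairs.

Let $\mu=\mu_f$. The sum of $n$ rewards obtained by starting at $e_i$ and then following $\mu$ has mean

$$nJ_\mu+Q_\mu(e_i)-\mathbb E\,h_\mu(s_n).$$

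The last term varies with $i$ by at most $2\tau\,2^{-\lfloor(n-1)/\tau\rfloor}$. By Hoeffding's inequality, polynomially many rollouts give a vector $q$ with $\mathrm{sp}_e(q-Q_\mu)\le\xi$, with probability at least $1-p$.

Choose $\hat Q\in\mathcal F$ minimizing $\mathrm{sp}_e(\hat Q-q)$ to within $\xi$. With $f'$ as in Definition 2.3, we have $\mathrm{sp}_e(\hat Q-f')\le2\delta+3\xi$. Hence

$$\mathrm{sp}(\hat Q-Q_\mu)\le\delta+d(2\delta+3\xi)\le3d(\delta+\xi).$$

For discounted reward, use truncated discounted sums instead. $\square$

### 6.2 Proof of Theorem 3.1

Throughout, constants in $O(\cdot)$ are absolute.

#### 6.2.1 The MDPs

Let $D=\lfloor(d-12)/2\rfloor$, and let $W$ be a set of $M=\lfloor e^{(D-1)/6400}\rfloor$ *keys*. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $\chi_v\in\mathbb R^{D-1}$, $v\in W$, with pairwise inner products in $[-1/40,1/40]$. Put

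$$\psi_v=\big(\sqrt{3/40},\ \sqrt{37/40}\,\chi_v\big),\qquad K(u,v)=\langle\psi_u,\psi_v\rangle .$$

Then

$$K(v,v)=1,\qquad 1/20\le K(u,v)\le1/10\quad(u\ne v). \tag{4}$$

There are three *clock states* $0,1,2$, indexed modulo 3. The *key states* are a state $b$ and two states $x_u,z_u$ for each $u\in W$.

The MDP $\mathcal M_w$ depends on a secret $w\in W$ and on parameters $\eta,\zeta\in[0,1/100]$. Define

$$y_v=x_v\ \ (v\ne w),\qquad y_w=z_w,$$

$$p(b,v)=0,\qquad p(x_u,v)=\frac{\min\{K(u,v),1/10\}}{1-\zeta},\qquad p(z_u,v)=\frac12 .$$

The actions are listed below, where $i\in\{0,1,2\}$ and $v\in W$.

| State | Action | $r^0$ | $r^1$ | Next state |
|---|---|---|---|---|
| $i$ | $\mathsf F$ | $1$ | $0$ | $i+1$ w.p. $1/4$, else $i$ |
| $i$ | $\mathsf B$ | $-1$ | $2-i$ | $i-1$ w.p. $1/4$, else $i$ |
| $2$ | $\mathsf B_v$ | $-1/2$ | $3K(v,w)$ | $1$ w.p. $1/8$, else $2$ |
| $0$ | $\mathsf E_v$ | $-6$ | $0$ | $0,\,1,\,y_v$ w.p. $1/4,\,1/4,\,1/2$ |
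| key state $s$ | $(i,v)$ | $0$ | $K(v,w)$ | $i$ w.p. $1/2$, $y_v$ w.p. $p(s,v)$, else $b$ |
| $z_v$ | $\mathsf S$ | $1.92$ | $5K(v,w)-2$ | $1$ w.p. $0.02$, else $y_v$ |

The transition in the table is used with probability $1-\zeta$. With probability $\zeta$ the next state is instead uniform over all states. A state-action pair in one of the last four rows is said to *name* the key $v$.

Put $r=r^0+\eta r^1$. The observed reward is Bernoulli with mean $(r+7)/10$. We calculate with $r$, so value differences in the actual MDP are one tenth of those below.

**Lemma 6.1.** Assumption 2.1 holds with $\tau=4\cdot10^5$.

*Proof.* In the table, every action leads to a clock state with probability at least $0.02$. Every action at a clock state gives probability at least $1/8$ to each of two clock states, and any two pairs of clock states intersect.

Consider two independent trajectories with arbitrary starting states and arbitrary actions. They occupy the same state at time 2 with probability at least $0.99^4(0.02/8)^2>5\cdot10^{-6}$. Hence two steps contract the span by a factor $1-5\cdot10^{-6}$. $\square$

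Because the actions were arbitrary, the optimal Bellman operator is also a two-stage span contraction.

#### 6.2.2 The function class

A *listed policy* has a key $v\in W$ and one of five types.

| Type | Actions at $0,1,2$ | Action at key states | Exception |
|---|---|---|---|
| $C_0$ | $\mathsf B,\mathsf F,\mathsf F$ | $(2,v)$ | none |
| $C_1$ | $\mathsf F,\mathsf B,\mathsf F$ | $(0,v)$ | none |
| $C_2$ | $\mathsf F,\mathsf F,\mathsf B$ | $(1,v)$ | none |
| $T$ | $\mathsf F,\mathsf F,\mathsf B_v$ | $(1,v)$ | $\mathsf S$ at $z_v$ |
| $O$ | $\mathsf E_v,\mathsf F,\mathsf F$ | $(0,v)$ | $\mathsf S$ at $z_v$ |

In $\mathcal M_w$, we write $T^+,O^+$ when $v=w$, and $T^-,O^-$ otherwise.

Let $\mathcal F$ consist of the $Q$-functions of all listed policies in all the MDPs $\mathcal M_w$, normalized by $h(0)=0$. This class does not depend on the secret, and $|\mathcal F|\le5M^2\le2^d$ for large $d$.

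**Lemma 6.2.** Let $h$ be the relative value function of a listed policy in $\mathcal M_w$. There is a number $Y$, equal to zero except in the cases $T^+$ and $O^+$, such that

$$h(y_u)=h(b)+K(u,w)\,Y\qquad\text{for all }u\in W. \tag{5}$$

This also holds for the rewards $r^0$ and $r^1$ separately. The class $\mathcal F$ lies in the span of $12+2D$ features that do not depend on $w$.

*Proof.* Let $v$ be the key of the policy, and put $Y=h(y_v)-h(b)$. Let $s$ be a key state that does not play $\mathsf S$. Subtracting the Bellman equation at $b$ from the one at $s$ gives

$$h(s)-h(b)=(1-\zeta)\,p(s,v)\,Y. \tag{6}$$

Outside the cases $T^+$ and $O^+$, no state $y_u$ plays $\mathsf S$. Taking $s=y_v$ in (6) then forces $Y=0$, and (5) follows. In the cases $T^+$ and $O^+$ we have $v=w$. Then (5) is the definition of $Y$ when $u=w$, and it is (6) with $s=x_u$ when $u\ne w$.

Group the state-action pairs into 12 kinds: $\mathsf F$ and $\mathsf B$ at each clock state, the actions $\mathsf B_u$, the actions $\mathsf E_u$, the actions $(i,u)$ for each $i$, and $\mathsf S$. For a pair naming $u$, let $\beta$ be the coefficient of $K(u,w)$ in $r^1$, and let $q$ be the probability of $y_u$ in the table. For other pairs put $\beta=q=0$. By (5),

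$$Q(s,a)=\theta_{\text{kind}}+\langle\beta\psi_u,\ \eta\psi_w\rangle+\langle q\psi_u,\ (1-\zeta)Y\psi_w\rangle,$$

where $\theta_{\text{kind}}$ is the same for all pairs of one kind. So we may take as features the indicator vector of the kind together with $\beta\psi_u$ and $q\psi_u$. Their span contains the constants. They are bounded, and the parameters are bounded by Lemmas 2.2 and 6.1. $\square$

#### 6.2.3 Closure

**Lemma 6.3.** There are absolute constants $\eta_0,c_0\in(0,1/100]$ such that the following holds whenever $0<\eta\le\eta_0$ and $0\le\zeta\le c_0\eta$. In $\mathcal M_w$, the $Q$-function of each listed policy has a unique greedy policy. That policy is listed, has key $w$, and has the type given by

$$O^-\to C_2\to C_1\to C_0\to T^+\to O^+\to O^+,\qquad T^-\to C_1 .$$

*Proof.* Fix a listed policy $\mu$. Let $Q^0$ and $Q^1$ be its $Q$-functions at $\zeta=0$ for the rewards $r^0$ and $r^1$.

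Passing from $\zeta=0$ to $\zeta>0$ changes each row of the kernel by $O(\zeta)$ in $\ell_1$. If primes denote the perturbed quantities, then

$$(I-P'_\mu)(h'-h)=(P'_\mu-P_\mu)h+J-J' .$$

Multiplying by $\pi'_\mu$ gives $J'-J=O(\zeta)$. Lemma 2.2 then gives

$$\mathrm{sp}(Q_\mu-Q^0-\eta Q^1)=O(\zeta),\qquad \mathrm{sp}(Q^1)=O(1). \tag{7}$$

It therefore suffices to maximize $Q^0$, break its ties using $Q^1$, and check that the relevant gaps are bounded below by absolute constants.

*Step 1: the reward $r^0$.* Using (5), substitution into the Bellman equations verifies the following values.

| Case | $J$ | $h(0),h(1),h(2)$ | $h(b)$ | $Y$ |
|---|---|---|---|---|
| $C_0$ | $0$ | $-4,\ 4,\ 0$ | $0$ | $0$ |
| $C_1$ | $0$ | $0,\ -4,\ 4$ | $0$ | $0$ |
| $C_2,\ T^-$ | $0$ | $4,\ 0,\ -4$ | $0$ | $0$ |
| $T^+$ | $0$ | $4,\ 0,\ -4$ | $0$ | $96$ |
| $O^-$ | $-1$ | $0,\ 16,\ 8$ | $2$ | $0$ |
| $O^+$ | $3/2$ | $0,\ -4,\ -2$ | $-3$ | $20$ |

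We compare actions by their scores $r^0+Ph$. At a key state $s$, the score of $(i,u)$ is

$$\tfrac12h(i)+\tfrac12h(b)+p(s,u)K(u,w)Y .$$

The best $i$ is unique, with a gap of at least 1. If $Y>0$ and $s\ne b$, then (4) shows that the best key is $w$, with a gap of at least $20(1/20-1/100)=0.8$. Otherwise all keys tie. Likewise, $\mathsf E_w$ beats every other $\mathsf E_u$ by at least 9 when $Y>0$, and ties with them when $Y=0$.

The remaining comparisons are below, with maxima in bold. The last two columns are to be compared with the column for the best $(i,w)$.

| Case | At $0$: $\mathsf F,\mathsf B,\mathsf E_w$ | At $1$: $\mathsf F,\mathsf B$ | At $2$: $\mathsf F,\mathsf B,\mathsf B_u$ | Best $(i,w)$ at any $z_u$ | $\mathsf S$ at $z_w$ | $\mathsf S$ at other $z_u$ |
|---|---|---|---|---|---|---|
| $C_0$ | **−1**, −4, −6 | **4**, 1 | **0**, **0**, **0** | 2 ($i=1$) | 2 | 2 |
| $C_1$ | **0**, **0**, −7 | **−1**, −4 | **4**, 1, 2.5 | 2 ($i=2$) | 1.84 | 1.84 |
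| $C_2,T^-$ | **4**, 1, −5 | **0**, **0** | **−1**, −4, −4 | 2 ($i=0$) | 1.92 | 1.92 |
| $T^+$ | 4, 1, **43** | **0**, **0** | **−1**, −4, −4 | 50 ($i=0$) | 96 | < 12 |
| $O^-$ | **5**, 1, −1 | **15**, 11 | 7, **9**, 8.5 | 9 ($i=1$) | 4.2 | 4.2 |
| $O^+$ | 0, −1.5, **1.5** | **−2.5**, −4 | **−0.5**, −3.5, −2.75 | 8.5 ($i=0$) | 18.5 | < 1 |

Every action that does not attain the maximum falls short of it by at least $0.08$.

*Step 2: the reward $r^1$.* Write $J^1,h^1$ for the average reward and relative value under $r^1$. Three sorts of ties remain.

(a) *Ties among keys at a key state.* These occur when $s=b$, or outside the cases $T^+$ and $O^+$. By Lemma 6.2, the $r^1$-score of $(i,u)$ then depends on $u$ only through the reward $K(u,w)$. So $w$ wins by at least $0.9$.

(b) *The tie at clock state $j-1$*, for type $C_j$, or for type $T$ with $j=2$. Normalize $h^1(j-1)=0$. States $j-1$ and $j+1$ both play $\mathsf F$, so

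$$h^1(j)=4J^1,\qquad h^1(j+1)=-4J^1 .$$

The equation at $j$ gives $J^1=(2-j)/2$ for $C_j$, and $J^1=2K(v,w)$ for $T$. The tied actions have the following $r^1$-scores.

- For $C_2$, at state 1, $\mathsf F$ scores $0$ and $\mathsf B$ scores $1$.
- For $C_1$, at state 0, $\mathsf F$ scores $1/2$ and $\mathsf B$ scores $3/2$.
- For $C_0$, at state 2, $\mathsf F$ scores $1$, $\mathsf B$ scores $-1$, and $\mathsf B_u$ scores $3K(u,w)-1/2$. So $\mathsf B_w$ wins.
- For $T$, at state 1, $\mathsf F$ scores $2K(v,w)$ and $\mathsf B$ scores $1-2K(v,w)$. So $\mathsf B$ wins for $T^-$, and $\mathsf F$ wins for $T^+$.

(c) *The tie between $\mathsf S$ and $(1,w)$ at $z_u$*, for type $C_0$. Here $h^1(1)=-4$ and $h^1(b)=2K(v,w)-2\in[-2,0]$. The score of $\mathsf S$ minus that of $(1,w)$ is

$$5K(u,w)-1.08+0.48\,h^1(b).$$

This is at least $2.96$ if $u=w$, and at most $-0.58$ otherwise.

All ties are thus resolved with a gap of at least $1/2$. The winning actions form the policies stated in the lemma. $\square$

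Every $f\in\mathcal F$ is the $Q$-function of a listed policy in some $\mathcal M_{w'}$. By Lemma 6.3, $\mu_f$ is listed. Its $Q$-function in any $\mathcal M_w$ therefore belongs to $\mathcal F$, so $\mathcal F$ is closed in every $\mathcal M_w$.

The policy $O^+$ is greedy for its own $Q$-function and hence is optimal. By Lemma 6.3, exact PI reaches it within five iterations.

#### 6.2.4 The lower bound

**Lemma 6.4.** Let $M$ exceed an absolute constant, let $\eta,\zeta\le1/M$, and let $w$ be uniform on $W$. An algorithm making $N\le M/6$ queries to $\mathcal M_w$ outputs, with probability at least $1/2$, a policy that loses at least $1/40$ in actual average reward.

*Proof.* Define a reference MDP $\mathcal M_\varnothing$ by setting $y_v=x_v$ for every $v$ and replacing $K(\cdot,w)$ by $0$ in $r^1$. It does not depend on $w$. Its transitions agree with those of $\mathcal M_w$ at every pair that does not name $w$. The Bernoulli means of the two MDPs differ by at most $\eta/2$ at every pair.

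Run the algorithm on $\mathcal M_\varnothing$, and let $\mu$ be its output. This run is independent of $w$, so it names $w$ with probability at most $N/M$. It can therefore be coupled with the run on $\mathcal M_w$ so that the outputs differ with probability at most

$$N/M+N\eta/2\le1/4 .$$

Now fix $\mu$. Let $Z=\{z_u:u\in W\}$, and let $\pi^w$ be the stationary distribution of $\mu$ in $\mathcal M_w$. Follow $\mu$ from state 0 for $6\tau$ steps. Until it names $w$ or makes a uniform jump, the trajectory in $\mathcal M_w$ can be coupled with the one in $\mathcal M_\varnothing$, and it avoids $Z$. By Lemma 6.1,

$$\mathbb E_w\,\pi^w(Z)\le2^{-6}+6\tau(\zeta+1/M)\le1/32 .$$

By Markov's inequality, $\pi^w(Z)\le1/8$ with probability at least $3/4$.

We have $r^0\le1$ outside $Z$, $r^0\le2$ on $Z$, and $r^1\le3$ everywhere. On the event above, therefore, $J_\mu\le9/8+3\eta$. The policy $O^+$ earns $3/2-O(1/M)$. For large $M$ the difference is at least $1/4$, which is $1/40$ in actual reward. The two exceptional events have total probability at most $1/2$. $\square$

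Take $\eta=1/M$ and $\zeta=c_0/M$. All transition probabilities are positive, and $M=2^{\Omega(d)}$. Lemmas 6.1–6.4 now prove Theorem 3.1. Every stationary probability is at least $\zeta/(2M+4)$, which gives the form $\Omega(\gamma^{-1/2})$ of the bound. $\square$

### 6.3 Proof of Theorem 3.2

Build $\mathcal F$ with parameters $(\eta,\zeta)=(1/H,0)$. For $H\ge1/\eta_0$, Lemma 6.3 shows that all its greedy policies are listed. For the family of MDPs, use instead the parameters

$$(\eta,\zeta)=\big(0,\ \min\{1/M,1/H\}\big).$$

By (7) and (3), the discounted $Q$-function of any listed policy in any of these MDPs is within span $C/H$ of a member of $\mathcal F$, where $C\ge1$ is an absolute constant. Thus $\mathcal F$ is $(C/H)$-closed for discounted reward.

By Lemma 6.4 and (3), with probability at least $1/2$ the output of the algorithm loses at least $H/40-4\tau$ at every state. This is at least $H/80$ once $H\ge320\tau$.

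Finally, multiply all rewards and all members of $\mathcal F$ by $\delta H/C\le1$. The class becomes $\delta$-closed, and the loss becomes at least $H^2\delta/(80C)$. $\square$

### 6.4 Proofs from Section 4

Write $\|g\|_\pi=\sum_s\pi(s)|g(s)|$. The next lemma compares the stationary distributions of two policies.

**Lemma 6.5.** Suppose $\|(I-P_\mu)g\|_{\pi_\mu}\le\theta$ and $\|(I-P_\nu)g\|_{\pi_\nu}\le\theta$. Then for every integer $\ell\ge1$,

$$|\pi_\mu^\top g-\pi_\nu^\top g|\le2\tau\ell\theta+2^{1-\ell}\,\mathrm{sp}(g).$$

*Proof.* Let $\bar\pi=(\pi_\mu+\pi_\nu)/2$. Let $\bar\mu$ be the policy that, at state $s$, mixes $\mu$ and $\nu$ with weights proportional to $\pi_\mu(s)$ and $\pi_\nu(s)$. It may be arbitrary where both weights vanish. Then $\bar\pi$ is stationary for $\bar\mu$, and $\|(I-P_{\bar\mu})g\|_{\bar\pi}\le\theta$.

The matrix $P_{\bar\mu}$ is nonexpansive in $\|\cdot\|_{\bar\pi}$, so $\|g-P_{\bar\mu}^{\tau\ell}g\|_{\bar\pi}\le\tau\ell\theta$. By Assumption 2.1, $P_{\bar\mu}^{\tau\ell}g$ is within $2^{-\ell}\mathrm{sp}(g)$ of the constant $\bar g=\bar\pi^\top g$. The claim follows because

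$$|\pi_\mu^\top g-\pi_\nu^\top g|\le2\|g-\bar g\|_{\bar\pi}.\qquad\square$$

**Proof of Theorem 4.1.** Every $\hat Q_k$ has span at most $4\tau$, and hence so does every $f_k$. Fix an epoch, and use the subscript $k$ for quantities belonging to $\mu_k$. Put $\ell=\lceil\log_2m\rceil$ and $t=\tau\ell$.

*Step 1: cumulative advantages.* Let $A_i(s,a)=Q_i(s,a)-Q_i(s,\mu_i(s))$, and define $\hat A_i$ in the same way from $\hat Q_i$. Then $|\hat A_i-A_i|\le\delta$. Write $A_i^j(s)=A_i(s,\mu_j(s))$, and similarly $\hat A_i^j$. The Bellman equations give

$$A_i^j=r_{\mu_j}-J_i+P_jh_i-h_i,\qquad \pi_j^\top A_i^j=J_j-J_i. \tag{8}$$

Define

$$R_k(s,a)=f_0(s,a)-\max_{a'}f_0(s,a')+\sum_{i<k}\hat A_i(s,a),\qquad \rho_k(s)=\max_aR_k(s,a).$$

The function $R_k$ differs from $(k+1)f_k$ by a function of $s$ alone, so $\mu_k$ attains this maximum. We have $\rho_0=0$. Since $\hat A_k^k=0$, we also have $\rho_{k+1}\ge\rho_k$. Consequently, for $k\le j\le m$,

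$$\sum_{i=k}^{j-1}\hat A_i^j=\rho_j-R_k(\cdot,\mu_j(\cdot))\ge\rho_j-\rho_k\ge0. \tag{9}$$

Taking $j=k+1$ and using (8) gives $J_{k+1}\ge J_k-\delta$.

*Step 2: stalled epochs.* Call the epoch *stalled* if $J_m-J_0\le m\delta$, and suppose that it is. Then $|J_j-J_i|\le2m\delta$ for all $i,j$.

Each sum in (9) is nonnegative and, by (8), has $\pi_j$-mean at most $3m^2\delta$. Subtracting consecutive sums gives

$$\|A_k^j\|_{\pi_j}\le7m^2\delta\qquad(k\le j).$$

Let $g_k=h_{k+1}-h_k$, so that $\mathrm{sp}(g_k)\le4\tau$. By (8),

$$(I-P_j)g_k=A_k^j-A_{k+1}^j-(J_{k+1}-J_k). \tag{10}$$

For $j\ge k+1$, the right side has $\pi_j$-norm at most $16m^2\delta$. Lemma 6.5, applied to $\mu_{k+1}$ and $\mu_m$, gives

$$|\pi_{k+1}^\top g_k-\pi_m^\top g_k|\le32tm^2\delta+8\tau/m. \tag{11}$$

*Step 3: bounding the regret.* With $j=k+1$, equation (10) gives $(I-P_{k+1})g_k\ge\hat A_k^{k+1}-3m\delta$. By (9), $\hat A_k^{k+1}\ge0$. Iterating $t$ times and using Assumption 2.1, we obtain

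$$g_k\ge\hat A_k^{k+1}-3tm\delta+\pi_{k+1}^\top g_k-4\tau/m .$$

Together with (9) and (11), this yields

$$\rho_{k+1}-\rho_k\le\hat A_k^{k+1}\le g_k-\pi_m^\top g_k+35tm^2\delta+12\tau/m .$$

Sum over $k<m$. The $g_k$ telescope to $h_m-h_0$, which has span at most $4\tau$. Hence

$$\rho_m\le16\tau+35tm^3\delta .$$

*Step 4: conclusion.* The identity (8) also holds with an optimal deterministic policy in place of $\mu_j$. Therefore

$$\sum_{i<m}(J^*-J_i)\le\max_s\rho_m(s)+\mathrm{sp}(f_0)+m\delta .$$

Dividing by $m$ and using $|J_i-J_m|\le2m\delta$ gives

$$J^*-J_m\le20\tau/m+38tm^2\delta .$$

So the output of every stalled epoch satisfies the claimed bound.

An epoch that is not stalled raises the average reward by more than $m\delta$, and each epoch starts from the previous output. Since average rewards lie in $[0,1]$, one of the first $\lceil1/(m\delta)\rceil$ epochs is stalled. Every later epoch either is stalled or improves on the previous output, so the bound persists. $\square$

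**Proof of Corollary 4.2.** Assume $\varepsilon\le1$, and take

$$m=\lceil40\tau/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{76\,\tau m^2\lceil\log_2m\rceil}.$$

Perform each evaluation by Lemma 2.4 with $\xi=\delta/(3d)$. Obtain $f_0$ by evaluating an arbitrary greedy policy. By convexity every $f_k$ lies in $\mathcal F$, so Lemma 2.4 applies at every step. There are at most $1/\delta+m+1$ evaluations. A union bound and Theorem 4.1 complete the proof. $\square$
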